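\documentclass[technote,9pt]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{array}
\usepackage{url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ly}{L_{yes}}
\newcommand{\el}{\bar{\ell}}

\begin{document}

\title{Twenty Questions Games Can End With Yes Within 0.502 of the Entropy, Unless One Object Dominates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A game of Twenty Questions is over only when a guess is confirmed, so its strategies are prefix codes whose codewords all end in 1. The least average number of questions is known to be at most $H(X)+1$. We prove that it is less than $H(X)+\beta$, where $\beta=0.5011\ldots$, for every finite distribution whose largest probability is at most $0.82$. This constant is best possible, and we also find the best constant under every other cap on the largest probability. The proof gives a randomized strategy with a separate guarantee for each object, depending only on that object's probability. This guarantee cannot be lowered at one probability without being raised at another.
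\end{abstract}

\begin{IEEEkeywords}
Twenty questions game, one-ended codes, Huffman coding, entropy, redundancy
\end{IEEEkeywords}

\section{Introduction}

In Twenty Questions, one player thinks of an object and the other tries to name it by asking yes-or-no questions. We model the object as a random variable $X$ on $\{1,\ldots,n\}$, with known probabilities $p_1\geq\cdots\geq p_n>0$. Writing 1 for ``Yes'' and 0 for ``No'' turns a plan of questions into a binary prefix code. If the questioner only has to learn $X$, the best plan is a Huffman code, whose average length satisfies $H(X)\leq L_H<H(X)+1$ \cite{cover}.

To win, however, the questioner must say the object aloud and hear ``Yes.'' Every codeword must therefore end in 1. Following Gill and Wu \cite{gillwu}, we call such a code a {\it Twenty Questions tree}, and write $\Ly$ for the least average depth of one. Their main theorem is that, for $n\geq2$,
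\[
H(X)<\Ly<H(X)+1 .
\]
The same codes had been introduced as ``1''-ended codes by Berger and Yeung \cite{berger}. Capocelli, De Santis and Persiano \cite{capocelli} had proved the upper bound $H(X)+1$, along with a tight lower bound in terms of $H(X)$ and $p_n$. An optimal tree can be computed by dynamic programming \cite{chan,golin}.

The constant 1 is approached when one object is nearly certain, which makes for a poor game. For other distributions, the best upper bounds we know of are the two that occur inside the proof in \cite{gillwu}:
\begin{align}
\Ly-H(X)&\leq 1/2+\sigma+p_1\approx 0.586+p_1, \label{eq:old1}\\
\Ly-H(X)&\leq \psi(p_1):=2-p_1-h(p_1). \label{eq:old2}
\end{align}
Here logarithms are to base 2, $h$ is the binary entropy function, and $\sigma=1-\log e+\log\log e$ is Gallager's constant \cite{gallager}. At $p_1=0.28$, for instance, both bounds exceed $0.86$.

We replace (\ref{eq:old1}) by a sharp bound that has no term in $p_1$. For any number of objects,
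\begin{equation}
\Ly<H(X)+\beta\qquad\text{whenever } p_1\leq 0.82, \label{eq:headline}
\end{equation}
where
\[
\beta:=\sigma+\log(4/3)=0.501108\ldots .
\]

A related game was studied by Dagan, Filmus, Gabizon and Moran \cite{dagan}, who reach $H(X)+1$ using only comparisons and equality tests, with no final ``Yes'' required. As we recall it, a longer version of their work places the worst excess of that game over the entropy between $0.5011$ and $0.586$ in the limit $p_1\to0$, with the lower figure coming from essentially uniform distributions. We therefore claim no credit for the number $\beta$ or for the examples that approach it. Our contribution is the matching upper bound for games that end with ``Yes,'' which needs no limit, and the object-by-object bound behind it.

In this paper, we first solve the game for equally likely objects, where the answer is $f(1/n)$ for a piecewise linear function $f$. We then prove that for every finite distribution, a randomized questioner can name each object $i$ within $f(p_i)$ questions on average. From this we obtain (\ref{eq:headline}), the exact worst case of $\Ly-H(X)$ under each cap $p_1\leq t$, and the exact worst case for each prescribed value $p_1\geq0.4$.

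\section{Another Bar Bet: Guessing One of Seventeen Objects}
\label{sec:uniform}

Suppose the objects are equally likely. For $2\leq n\leq16$, the game takes at most half a question more than the entropy, and it takes exactly half a question more when $n$ is a power of two. It is tempting to bet that half a question is always enough. The bet is lost at $n=17$.

To check these statements, let $I_k=[2^{1-k}/3,\,2^{2-k}/3]$ for $k\geq1$. These intervals cover $(0,2/3]$. Define
\begin{equation}
f(q)=\begin{cases}
k+2-3\cdot2^{k-1}q, & q\in I_k,\\
1, & 2/3\leq q\leq1.
\end{cases}
\label{eq:f}
\end{equation}
This function is continuous and nonincreasing. We show that $\Ly=f(1/n)$ for $n$ equally likely objects.

First, for each $k\geq1$, the depths $\ell_i$ of any Twenty Questions tree satisfy
\begin{equation}
\sum_i \max\{k+2-\ell_i,\,0\}\leq 3\cdot2^{k-1}. \label{eq:count}
\end{equation}
For $k=1$, only the codewords 1, 01 and 11 can contribute. They contribute 2, 1 and 1, and the first and last cannot both be present. For $k\geq2$, consider the codewords that begin with a given bit. If they consist of the single word 1, they contribute $k+1\leq3\cdot2^{k-2}$. Otherwise, deleting their first bit leaves a (possibly empty) Twenty Questions tree, and they contribute at most $3\cdot2^{k-2}$ by induction. This proves (\ref{eq:count}). It follows that $\sum_i p_i(k+2-\ell_i)\leq3\cdot2^{k-1}p_1$ for every $k$. Since also $\Ly\geq1$, every distribution has
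\begin{equation}
\Ly\geq f(p_1). \label{eq:lower}
\end{equation}

For a matching tree, let $n\geq2$ and $1/n\in I_k$, so that $3\cdot2^{k-2}\leq n\leq3\cdot2^{k-1}$. If $n\geq2^k$, form $2^{k-1}$ groups of two or three objects. If $n<2^k$, form $2^{k-2}$ groups of three or four. Find the group by bisection, and then guess its members in turn. The depths in a group of size $s$ add up to $s(k+2)-3$ in the first case and to $s(k+2)-6$ in the second. Either way, the average depth is $k+2-3\cdot2^{k-1}/n=f(1/n)$.

Evaluating $f(1/n)-\log n$ settles the bet. In particular,
\[
f(1/17)-\log17=78/17-\log 17=0.5007\ldots .
\]
Larger values of $n$ are only slightly worse. For $q\in I_k$, put $z=3\cdot2^{k-1}q$, which lies in $[1,2]$. Then
\begin{equation}
f(q)+\log q=3-\log3-z+\log z\leq\beta, \label{eq:beta}
\end{equation}
with equality exactly when $z=\log e$. Taking $q=1/n$ with $n=\lfloor3\cdot2^{k-1}\ln2\rfloor$ gives $z\to\log e$ as $k\to\infty$. Along these uniform distributions,
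\begin{equation}
p_1\to0\quad\text{and}\quad \Ly-H(X)\to\beta. \label{eq:limit}
\end{equation}

\section{A Bound On The Number of Questions For Each Object}
\label{sec:each}

A {\it strategy} for a finite set of objects is a random choice among finitely many Twenty Questions trees for that set. Let $\el_i$ be the expected depth of object $i$. In this section, we construct a strategy with
\[
\el_i\leq f(p_i)\qquad\text{for every } i.
\]
Randomized trees are also used in \cite{dagan}, for a different purpose.

It is convenient to multiply probabilities by three. Give each object a positive {\it weight} $x_i\leq3$, write $x(S)$ for the total weight of a set $S$, and put $g(x)=f(x/3)$. A strategy {\it meets} the weights if $\el_i\leq g(x_i)$ for all $i$. A weight is {\it dyadic} if it is one of $2,1,\frac12,\frac14,\ldots$\,. By (\ref{eq:f}), we have $g(2^{-d})=d+2$ at dyadic weights, $g$ is affine between consecutive dyadic weights, and $g=1$ on $[2,3]$. Hence
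\begin{align}
g(2x)&=g(x)-1 &&\text{for all } x\leq1, \label{eq:double}\\
g(6x)&=g(x)-5/2 &&\text{for dyadic } x\leq1/4. \label{eq:six}
\end{align}
The second identity holds because $6x$ is midway between $4x$ and $8x$.

We build strategies with two moves. To {\it guess} an object is to give it the codeword 1, and to put a 0 in front of the codewords of a strategy for the other objects. To {\it split} one set from another is to put a 0 in front of the codewords of a strategy for the first, and a 1 in front of those for the second. Both moves keep all codewords ending in 1. By (\ref{eq:double}), an object of weight at most 1 can pay for one added bit by having its weight doubled in the remaining game.

Three lemmas deal with dyadic weights. Part (a) of the first is a variant of a standard fact; see \cite[Lemma 2.1]{dagan}.

\begin{lemma}[Splitting Lemma]
\label{lem:split}
Consider a nonincreasing list of dyadic weights, each at most 1.
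\begin{itemize}
\item[(a)] Let $c$ be a positive multiple of $1/2$ that is at least the number of weights equal to 1 and at most the total weight. Then some initial segment of the list has total $c$.
\item[(b)] Suppose the total is at least $3/2$, but no subset has total $3/2$. Then at least two weights equal 1, and the weights below 1 have total less than $1/2$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For (a), take the shortest initial segment with total at least $c$, and let $y$ be its last weight. If $y=1$, the segment contains only ones, so its total is at most $c$. If $y\leq1/2$, then $c$ and the total before $y$ are both multiples of $y$, so again the total is at most $c$.

For (b), if at most one weight equals 1, then (a) gives a subset of total $3/2$. So at least two do. If the weights below 1 had total at least $1/2$, then (a) would give a subset of them with total $1/2$, and we could add a weight 1 to it.
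\end{IEEEproof}

By part (b), a set with dyadic weights of total exactly 3 is of one of three types:
\begin{itemize}
\item[(i)] one weight is 2, and the others have total 1;
\item[(ii)] there are three objects, each of weight 1;
\item[(iii)] all weights are at most 1, and the set can be divided into two halves of weight $3/2$.
\end{itemize}
Indeed, if neither (i) nor (iii) holds, the total of the weights below 1 is an integer less than $1/2$, so there are no such weights.

\begin{lemma}[Dyadic Lemma]
\label{lem:dyadic}
Dyadic weights of total at most 3 can be met.
\end{lemma}
\begin{IEEEproof}
Suppose all weights are at least $2^{-d}$, and use induction on $d$. If $d=-1$, there is at most one object, and we guess it. If $d\geq0$, add dummy objects of weight $2^{-d}$ until the total is 3. Their codewords can be discarded afterwards.

For type (i), guess the object of weight 2, and apply the induction hypothesis to the other weights, doubled. For type (ii), guess the three objects in a uniformly random order, so that each has expected depth $2=g(1)$. For type (iii), split the halves, and apply the induction hypothesis to each with its weights doubled. By (\ref{eq:double}), the weights are met in all cases.
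\end{IEEEproof}

A questioner whose guesses all fail arrives at an unused branch of the tree. The next lemma puts these branches to use.

\begin{lemma}[Overflow Lemma]
\label{lem:overflow}
Let $M$ and $T$ be disjoint sets with dyadic weights, where $x(M)=3$, $x(T)\leq1$, and every weight in $T$ is at most every weight in $M$. Then some strategy for $M\cup T$ has $\el_i\leq g(x_i)$ on $M$, and $\el_i\leq g(x_i)+2$ on $T$.
\end{lemma}
\begin{IEEEproof}
We use induction on $|M|$. If $M$ has type (i), guess the object of weight 2. Double the other weights in $M$, and leave those in $T$ unchanged. The new total is at most 3, so Lemma \ref{lem:dyadic} gives $\el_i\leq g(x_i)$ on $M$ and $\el_i\leq g(x_i)+1$ on $T$.

If $M$ has type (ii), guess its members in a uniformly random order, and then apply Lemma \ref{lem:dyadic} to $T$ with doubled weights. On $T$ this gives $\el_i\leq3+g(2x_i)=g(x_i)+2$.

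If $M$ has type (iii), it contains a weight of at most $1/2$, so all weights in $T$ are at most $1/2$. We can then divide $T$ into two possibly empty parts, each of weight at most $1/2$. This is trivial if $x(T)<1/2$, and follows from Lemma \ref{lem:split}(a) otherwise. Join one part to each half of $M$, split the two resulting sets, and double all weights. The induction hypothesis applies to each side, and (\ref{eq:double}) finishes the proof.
\end{IEEEproof}

\begin{theorem}
\label{thm:each}
For any positive $q_1,\ldots,q_n$ with sum at most 1, some strategy has $\el_i\leq f(q_i)$ for every $i$. Consequently, every finite distribution satisfies
\begin{equation}
f(p_1)\leq\Ly\leq\sum_i p_i f(p_i). \label{eq:sandwich}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The lower bound in (\ref{eq:sandwich}) is (\ref{eq:lower}). The upper bound follows from the first assertion with $q_i=p_i$, because at least one tree in a strategy is as good as the average. So we must show that any $n$ weights of total at most 3 can be met.

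We use induction on $n$. A single object is guessed at once, so let $n\geq2$. Since $g$ is nonincreasing, we may scale the weights up until their total is 3.

We first reduce the problem by the usual vertex argument of linear programming. For each $i$, choose a closed interval $J_i$ containing $x_i$ that either is $[2,3]$ or has consecutive dyadic endpoints. The vector $x$ is a convex combination of the vertices of the polytope
\[
\Bigl\{\,y\in J_1\times\cdots\times J_n \;:\; \sum_i y_i=3\,\Bigr\}.
\]
Since $g$ is affine on each $J_i$, strategies that meet the vertices can be mixed, with the same coefficients, into one that meets $x$. At a vertex, at most one coordinate is interior to its interval, since two interior coordinates could be perturbed in opposite directions. Also, no coordinate equals 3, since $n\geq2$. We may therefore assume that {\it at most one weight is not dyadic}. Number the objects so that $x_1\geq\cdots\geq x_n$. There are three cases.

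\smallskip
{\it Case 1: $x_1\geq3/2$.} If $x_1$ is dyadic, the other weights have total 1. If it is not, they are dyadic and have total at most $3/2$. Either way, each is at most 1 and their total is at most $3/2$. Guess object 1, and apply the induction hypothesis to the other weights, doubled. By (\ref{eq:double}), the weights are met.

\smallskip
{\it Case 2: $x_1\leq1$.} If some subset has weight $3/2$, split it from its complement, and apply the induction hypothesis to each side with doubled weights.

Otherwise, apply Lemma \ref{lem:split}(b) to the dyadic weights, whose total is at least 2. We find that $x_1=x_2=1$, and that the set $T$ of objects with dyadic weight below 1 has $r:=x(T)<1/2$. In particular, each weight in $T$ is at most $1/4$. The remaining weights have total $1-r$, and all but at most one of them equal 1. So only one object remains. It is object 3, with
\[
x_3=1-r,\qquad g(x_3)=2+2r .
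\]
Consider two openings.
\begin{itemize}
\item[A.] Guess objects 1, 2 and 3 in a uniformly random order. Each has expected depth 2, and $T$ is reached after three questions.
\item[B.] Split $\{1,3\}$ from $\{2\}\cup T$. On the first side guess 1 and then 3, and on the second side guess 2. Objects 1, 2, 3 have depths 2, 2, 3, and $T$ is reached after two questions.
\end{itemize}
Both openings give objects 1 and 2 the expected depth $g(1)=2$.

If $r\leq3/8$, use A, and continue with a strategy that meets the weights $8x_i$ on $T$. It exists by induction, as $8r\leq3$. Then $\el_3=2\leq g(x_3)$, and on $T$ we have $\el_i\leq3+g(8x_i)=g(x_i)$.

If $r>3/8$, choose A or B by a fair coin, and continue with a strategy that meets the weights $6x_i$ on $T$. It exists by induction, as $6r<3$. Then $\el_3=5/2\leq g(x_3)$, and on $T$ we have $\el_i\leq5/2+g(6x_i)=g(x_i)$ by (\ref{eq:six}).

\smallskip
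{\it Case 3: $1<x_1<3/2$.} Write
\[
x_1=3/2-r,\qquad g(x_1)=3/2+r,\qquad 0<r<1/2 .
\]
The other weights are dyadic and have total $3/2+r<2$. So each is at most 1, and at most one equals 1. By Lemma \ref{lem:split}(a), they divide into an initial segment $M$ of weight $3/2$ and a remainder $T$ of weight $r$. Each weight in $T$ is at most $1/4$. Choose $\lambda$ and $\gamma$ from the following table.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|c}
\text{range of } r & \lambda & \gamma & 2(\frac12-r)-\gamma(\frac12+r)\\
\hline
(0,\,3/16] & 16 & 2 & -4r\\
(3/16,\,3/8] & 8 & 1 & 1/2-3r\\
(3/8,\,1/2) & 6 & 1/2 & 3/4-5r/2
\end{array}
\]
In each row, $\lambda r\leq3$ and the last entry is negative. Moreover,
\begin{equation}
2+g(\lambda x_i)=g(x_i)-\gamma\qquad\text{for } i\in T. \label{eq:gain}
\end{equation}
In the first row, the weights in $T$ are at most $1/8$, so (\ref{eq:double}) can be applied four times. In the second row it is applied three times, and the third row is (\ref{eq:six}). Now consider two strategies.
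\begin{itemize}
\item[A.] Guess object 1, and apply Lemma \ref{lem:overflow} to $M$ and $T$ with doubled weights, whose totals are 3 and $2r<1$. Object 1 has depth 1. By (\ref{eq:double}), $\el_i\leq g(x_i)$ on $M$ and $\el_i\leq g(x_i)+2$ on $T$.
\item[B.] Split $M$ from $\{1\}\cup T$. On the first side, meet the doubled weights by Lemma \ref{lem:dyadic}. On the second side, guess object 1, and then meet the weights $\lambda x_i$ on $T$ by induction. Object 1 has depth 2. We have $\el_i\leq g(x_i)$ on $M$, and by (\ref{eq:gain}), $\el_i\leq g(x_i)-\gamma$ on $T$.
\end{itemize}
Use A with probability $\frac12-r$, and B with probability $\frac12+r$. Then $\el_1=3/2+r=g(x_1)$, and $\el_i\leq g(x_i)$ on $M$. On $T$, the difference $\el_i-g(x_i)$ is at most the last entry in the table, which is negative. So the weights are met.
\end{IEEEproof}

The two sides of (\ref{eq:sandwich}) agree for every uniform distribution. The guarantee for each object is also tight at probabilities that are not of the form $1/n$: {\it if the first assertion of Theorem \ref{thm:each} holds with a function $\tilde f\leq f$ in place of $f$, then $\tilde f=f$.}

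For $q\geq2/3$, this is because every depth is at least 1. Otherwise let $q\in I_k=[a,2a]$. Then $1-q\geq a$, and the intervals $[ma,2ma]$, $m\geq1$, cover $[a,\infty)$. So $q$ is an entry of some distribution $(q_1,\ldots,q_n)$ whose entries all lie in $I_k$. By (\ref{eq:count}), a strategy with $\el_i\leq\tilde f(q_i)$ satisfies
\[
\sum_i\tilde f(q_i)\geq\sum_i\el_i\geq n(k+2)-3\cdot2^{k-1}=\sum_i f(q_i).
\]
This forces $\tilde f(q)=f(q)$.

\section{Sharp Entropy Bounds On The Average Number of Questions}

The function $\psi$ in (\ref{eq:old2}) is convex, with $\psi(1/2)=1/2<\beta$ and $\psi(1)=1$. So there is a unique $t^*\in(1/2,1)$ with $\psi(t^*)=\beta$. Furthermore, $\psi<\beta$ on $[1/2,t^*)$, and $\psi$ increases on $[t^*,1]$. Numerically, $\psi(0.82)=0.4999\ldots$ and $t^*\approx0.821$. In this section, we prove that the worst case of $\Ly-H(X)$ under the cap $p_1\leq t$ is
\[
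W(t):=\begin{cases}
\beta, & 0<t\leq t^*,\\
2-t-h(t), & t^*\leq t\leq1.
\end{cases}
\]

For $n\geq2$, let $X_2$ denote $X$ conditioned on $X\neq1$. When $p_1\geq0.4$, the proof in \cite{gillwu} begins by guessing object 1, while allowing that this might not be optimal. Our last lemma shows that nothing is lost. Johnsen \cite{johnsen} found the same threshold for Huffman codes.

\begin{lemma}[First Guess Lemma]
\label{lem:first}
If $0.4\leq p_1<1$, then
\[
\Ly(X)=1+(1-p_1)\Ly(X_2).
\]
\end{lemma}
\begin{IEEEproof}
The right side is the least average depth among trees with $\ell_1=1$, so it suffices to find an optimal tree of that kind. Take an optimal tree. By exchanging codewords, we may assume that object 1 has a shortest one.

If $\ell_1\geq3$, give object 1 the codeword 1, and put a 0 in front of all the others. The average depth changes by at most $-2p_1+(1-p_1)<0$, which is impossible.

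If $\ell_1=2$, sort the other codewords into three possibly empty classes by their first two bits. Only one of these three prefixes ends in 1, so at most one of them is itself a codeword. Give object 1 the codeword 1. Replace the prefix of the most probable class by 01. Replace the other two prefixes by 000 and 001, using 001 for a prefix that is itself a codeword. The result is a Twenty Questions tree, and the average depth changes by at most $-p_1+\frac23(1-p_1)\leq0$.
\end{IEEEproof}

\begin{theorem}
\label{thm:entropy}
Every finite distribution satisfies
\begin{equation}
\Ly\leq H(X)+W(p_1), \label{eq:main}
\end{equation}
with strict inequality if $p_1<t^*$. For every $t\in(0,1]$,
\begin{equation}
\sup_{p_1\leq t}\,\bigl(\Ly-H(X)\bigr)=W(t). \label{eq:cap}
\end{equation}
For every $t\in[0.4,1)$, with $u=\min\{1,\,t/(1-t)\}$,
\begin{equation}
\sup_{p_1=t}\,\bigl(\Ly-H(X)\bigr)=1-h(t)+(1-t)W(u). \label{eq:exact}
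\end{equation}
The suprema range over distributions on any finite number of objects.
\end{theorem}
\begin{IEEEproof}
Write $R(X)=\Ly(X)-H(X)$. By Theorem \ref{thm:each},
\begin{equation}
R(X)\leq\sum_i p_i\bigl(f(p_i)+\log p_i\bigr). \label{eq:R}
\end{equation}
By (\ref{eq:f}) and (\ref{eq:beta}), we have $f(q)+\log q\leq1$ on all of $(0,1]$. So $R\leq1$ for every distribution.

Suppose that $p_1\leq1/2$. Then (\ref{eq:beta}) applies to every term of (\ref{eq:R}), and $R(X)\leq\beta$. Equality would make every $p_i$ a rational multiple of $\log e$. This cannot happen, because the $p_i$ sum to 1 and $\log e$ is irrational. Hence $R(X)<\beta$.

For $0.4\leq p_1<1$, Lemma \ref{lem:first} and the identity $H(X)=h(p_1)+(1-p_1)H(X_2)$ give
\begin{equation}
R(X)=1-h(p_1)+(1-p_1)R(X_2). \label{eq:rec}
\end{equation}
As in \cite{gillwu}, substituting $R(X_2)\leq1$ gives $R(X)\leq\psi(p_1)$. This is less than $\beta$ if $1/2<p_1<t^*$, and equals $W(p_1)$ if $p_1\geq t^*$. Finally, $p_1=1$ gives $R(X)=1=W(1)$. We have proved (\ref{eq:main}) and its strict form.

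Since $W$ is nondecreasing, the supremum in (\ref{eq:cap}) is at most $W(t)$. For $t\leq t^*$, the distributions in (\ref{eq:limit}) approach this value. For $t^*<t<1$, the distribution $(t,1-t)$ attains it, since at most one codeword has length one and so $\Ly=2-t$. For $t=1$, a single object attains it.

As $X$ ranges over the distributions with $p_1=t$, the variable $X_2$ ranges over all finite distributions whose largest probability is at most $u$. So (\ref{eq:exact}) follows from (\ref{eq:rec}) and (\ref{eq:cap}).
\end{IEEEproof}

We close by comparing $\Ly$ with $L_H$. Let $n\geq3$, and stop Huffman's algorithm when three trees remain. Let $w$ be the largest of their three probabilities, and let $d_i$ be the depth of object $i$ within its tree. The last two merges give $L_H=\sum_i p_id_i+2-w$. The weights $2^{-d_i}$ have total 3, so Lemma \ref{lem:dyadic} gives $\Ly\leq\sum_i p_i(d_i+2)$. Therefore
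\[
\Ly\leq L_H+w .
\]
If the most probable of the three trees has more than one leaf, it was formed by merging two nodes that were no more probable than either of the other trees, so $w\leq1/2$. Otherwise $w=p_1$. Thus $1/3\leq w\leq1/2$ whenever $p_1\leq1/2$. For such distributions this refines the Half-Bit Lemma of \cite{gillwu}, which gives $\Ly\leq L_H+1/2$.

\section{Conclusion}

Unless one object has probability above $0.82$, a game of Twenty Questions on finitely many objects can be brought to its final ``Yes'' in fewer than $H(X)+\beta$ questions on average, and no constant smaller than $\beta=0.5011\ldots$ will do. The reason is that an object of probability $1/m$ need never take longer to name, on average, than it would among $m$ equally likely objects, whatever the other probabilities may be. The worst case is now known under every cap on $p_1$. For a prescribed value $p_1<0.4$, we have shown that it is at most $\beta$, but have not determined it.

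\end{document}
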